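\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\OU}{\mathsf{O}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Gradual Domain Adaptation under Smooth Drift:\\ Labels Survive a Quarter Turn}
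\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long labels can be followed in high dimension when the data drift through smooth maps. A labeled mixture of $\mathcal{N}(\pm Le_1,I_d)$ is pushed through $T$ unknown maps, each with Jacobian within $\epsilon$ of the identity and with bounded transport cost. Only unlabeled samples of the resulting domains are observed. Such maps form the restricted adversary in the manifold-constrained DRO of Saberi et al., whose finite-sample bound for this adversary covers translations, that is, $\epsilon=0$. We prove that there is a sharp threshold at $T\arcsin\epsilon=\pi/2$. Below it, a number of samples independent of $d$ beats random guessing, and polynomially many samples attain the Bayes error exponent $L^2/2$. Above it, every learner with $\exp(d^{0.49})$ samples per domain has worst-case error $1/2-o(1)$, even if every domain has a nearly Bayes-optimal linear classifier. For small steps and well-separated classes, a learner given the exact marginals meets no threshold at $\pi/2$. The lower bound rotates the class direction into a rapidly oscillating vector field that samples cannot detect. The upper bound rests on a new approximation theorem for inverses of strongly monotone maps on Gaussian space.
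\end{abstract}

\section{Introduction}

In gradual domain adaptation, labels are available in a source domain $P_0$ and have to be carried, with the help of unlabeled data, along a slowly changing sequence $P_1,\ldots,P_T$. The central theoretical issue is how the error grows with $T$. When consecutive domains are only assumed to be close in Wasserstein distance, the standard bounds grow at least in proportion to the length of the path \cite{kumar,wang,he}. To do better, one has to restrict the drift.

Saberi et al.\ \cite{saberi} do so by confining the domains to a manifold of distributions, and they give conditions under which distributionally robust optimization (DRO) then stops the propagation of error. Their nonparametric manifold is implemented through a class $\mathcal{F}$ of \emph{smooth maps}, whose Jacobians are close to the identity. Their analysis of this class assumes that the marginals are known exactly. The accompanying finite-sample bound \cite[Theorem 4.6]{saberi} is polynomial in the dimension, but it takes a Gaussian source and shrinks $\mathcal{F}$ to the translations. This suggests a question. \emph{If a Gaussian mixture drifts through arbitrary smooth maps, for how many steps can its labels be followed with polynomially many samples?}

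One might expect the answer to be ``none'', since the maps form a nonparametric class in high dimension. One might also expect it to grow with the separation of the classes, since smooth maps preserve the Bayes error and distort margins slowly. Neither is right. If each Jacobian is within $\epsilon$ of the identity, the horizon is $\pi/(2\arcsin\epsilon)$ steps, whatever the separation. For well-separated classes, the optimal error jumps there from nearly zero to that of a coin toss.

The constant has a geometric meaning. One step can turn the segment between two points by at most $\arcsin\epsilon$, so the horizon is the time needed for a quarter turn. We show that a high-dimensional Gaussian has, in effect, an extra direction which a smooth drift can use but a sample cannot see. When the class direction is rotated into it, the learner sees only the cosine of the angle, and only up to sign. After a quarter turn it cannot tell whether the rotation went on or came back. We also show that no smooth drift, however nonlinear, can hide the labels sooner.

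Section \ref{sec:previous} discusses earlier work. Section \ref{sec:main} defines the model and states the threshold. Section \ref{sec:below} presents the learner that works below it, and Section \ref{sec:above} the construction that defeats all learners above it. Section \ref{sec:conclusions} lists what remains open. All proofs are in the appendices.

\subsection{Previous Works}\label{sec:previous}

Kumar et al.\ \cite{kumar} bound the error of gradual self-training by a quantity exponential in $T$. Wang et al.\ \cite{wang} and He et al.\ \cite{he} make the dependence linear, and the recent flow-based analysis of Huang et al.\ \cite{huang} is also additive in the Wasserstein steps. These bounds lose their force once the path is longer than the margin, as it may be throughout this paper. The closest work is \cite{saberi}, from which we take the Gaussian source, the smooth maps and the transport budget. We do not know of an earlier polynomial-sample guarantee with the Bayes exponent, or of a superpolynomial lower bound, for this drift with $\epsilon>0$.

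Ben-David and Urner \cite{bendavid} prove exponential sample lower bounds for one-step adaptation with Lipschitz labeling functions. Compositions of near-identity maps are studied as function classes by Bartlett et al.\ \cite{bartlett}. Li et al.\ \cite{li} show that recovering invertible residual networks to high uniform accuracy takes exponentially many samples, and Chen et al.\ \cite{chen} prove statistical query lower bounds for learning pushforwards of a Gaussian. Our lower bound is information-theoretic and concerns a single bit. On the positive side, Bizeul and Klartag \cite{bizeul} learn Lipschitz functions from polynomially many labeled samples under log-concave measures with a polynomial approximation property, such as the Gaussian. Our target is unlabeled, need not be log-concave, and is not assumed to have that property.

Several ideas in the proofs are borrowed. Hermite truncation of Lipschitz functions is used as in \cite{bizeul}. The principle that expansion forces a low-density boundary to agree with the labels appears in Wei et al.\ \cite{wei}. Our choice of scale is the usual energy-increment argument of regularity lemmas. The lower bound combines oscillations of small amplitude and large gradient, as in Nash's embedding theorem \cite{nash}, with a one-time pad \cite{shannon}.

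\subsection{Notations and Definitions}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix or tensor. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. The standard normal density and upper tail are $\varphi$ and $\Q$. We set $\sign0=-1$. The Kolmogorov distance between two real random variables is the uniform distance between their distribution functions. A map $F$ is \emph{$m$-monotone} if $\langle F(z)-F(z'),z-z'\rangle\ge m|z-z'|^2$ for all $z,z'$.

The source $P_0$ is the law of $(Z,y)$, where
\[
\Pp(y=\pm1)=\tfrac12,\qquad Z\mid y\sim\mathcal{N}(yLe_1,I_d),\qquad L>0 .
\]
Its Bayes classifier is $\sign Z_1$, with error $\Q(L)$. For $0<\kappa\le1$ with $L^2\ge2\log(1/\kappa)$, let
\[
\mathcal{E}_L(\kappa)\triangleq\Q\Big(\sqrt{L^2-2\log(1/\kappa)}\Big)\le\frac{1}{2\kappa}\,e^{-L^2/2}.
\]
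This is the Bayes error of a mixture whose squared separation has been reduced by $2\log(1/\kappa)$.

\section{The Main Result: A Quarter-Turn Law for Smooth Drift}\label{sec:main}

\begin{definition}[Smooth Drift]\label{def:drift}
For $0\le\epsilon<1$, let $\mathcal{F}_\epsilon=\{f:\R^d\to\R^d \mid \Lip(f-\id)\le\epsilon\}$. Given $f_1,\ldots,f_T\in\mathcal{F}_\epsilon$, put $F_t=f_t\circ\cdots\circ f_1$ and $X_t=F_t(Z)$, with $X_0=Z$. Let $P_t$ be the law of $(X_t,y)$. The sequence is an \emph{$(\epsilon,\eta)$-smooth drift} if $\E|X_t-X_{t-1}|\le\eta$ for every $t$.
\end{definition}

For differentiable $f$, membership in $\mathcal{F}_\epsilon$ means $\|\nabla f-I\|_{\mathrm{op}}\le\epsilon$. This is the form in which the Jacobian constraint is used in the proof of \cite[Lemma A.3]{saberi}. We apply the same map to both classes, since two separate translations could place one class on top of the other. Consecutive domains are within $1$-Wasserstein distance $\eta$, whatever the cost of changing a label. Each $F_t$ is a bi-Lipschitz bijection. Hence every $P_t$ has Bayes error exactly $\Q(L)$, and its classes inherit a dimension-free lower bound on expansion from Gaussian isoperimetry.

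The learner knows $P_0,\epsilon,\eta,T$ and receives $n$ unlabeled points from each of $P_1,\ldots,P_T$, all independent. Let
\[
\mathcal{R}_d(n)\triangleq\inf_{\widehat h}\ \sup_{(\epsilon,\eta)\text{-smooth drifts}}\ \E\,P_T\big(\widehat h(X)\ne y\big),
\]
where the infimum is over all learners, possibly randomized, with no limit on computation. Let $\mathcal{R}_d(\infty)$ be the same quantity when the marginals are given exactly. The following parameters do not depend on $d$:
\[
\vartheta=T\arcsin\epsilon,\qquad \kappa_\infty=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{T},\qquad \kappa=\kappa_\infty\cos\vartheta .
\]

\begin{theorem}[Quarter-Turn Law]\label{thm:main}
Fix $L,\epsilon,\eta$ and $T$.
\begin{enumerate}
\item[(i)] If $\vartheta<\pi/2$, then $\mathcal{R}_d(n)\le\Q(\kappa L)+1/(2\sqrt n)$ for all $d$ and $n$.
\item[(ii)] If $\vartheta<\pi/2$ and $L^2\ge6\log(1/\kappa)+3$, then for every $\delta>0$ there is $C=C(L,\epsilon,\eta,T,\delta)$ such that
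\[
\mathcal{R}_d(n)\le\mathcal{E}_L(\kappa)+\delta\qquad\text{for all }d\ge2\text{ and }n\ge d^{C}.
\]
\item[(iii)] If $\vartheta>\pi/2$ and $\eta\ge(L+2)\epsilon$, then for every $\beta\in(0,1/2)$,
\[
\lim_{d\to\infty}\mathcal{R}_d\big(\lfloor\exp(d^\beta)\rfloor\big)=\tfrac12 .
\]
This remains true for drifts in which every $P_t$ is classified by one of the two rules $\pm\sign x_1$ with error $\Q(L)+o(1)$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) locate the threshold for every $L>0$. Part (ii) shows that, up to the threshold, the drift changes the Bayes error by at most a factor independent of $L$. The condition in (iii) says that the transport budget allows the maps to use their Jacobian budget. It parallels the assumption $\eta\ge14R\epsilon$ of \cite[Theorem 4.5]{saberi}, where $R$ is the radius of the source.

The threshold is a finite-sample effect. The next bound has no factor $\cos\vartheta$.

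\begin{theorem}[Guarantee with Exact Marginals]\label{thm:pop}
If $L^2\ge2\log(1/\kappa_\infty)+1$ and $\eta<L(1-\epsilon)^T/6$, then $\mathcal{R}_d(\infty)\le\mathcal{E}_L(\kappa_\infty)$ for every $d$.
\end{theorem}

For example, take $L=11$, $\epsilon=10^{-3}$ and $\eta=0.02$. At $T=1570$, polynomially many samples give error below $10^{-23}$. At $T=1571$, the error with $\exp(d^{0.49})$ samples tends to $1/2$, while exact marginals give error below $10^{-26}$. We also see that translations are exceptional among smooth maps.

\begin{corollary}[Error Propagation Cannot Be Eliminated]\label{cor:never}
If $\epsilon=0$, then $\mathcal{R}_d(n)\le\Q(L)+1/(2\sqrt n)$ for every $T$. If $\epsilon,\eta>0$, then $\mathcal{R}_d(\lfloor\exp(d^\beta)\rfloor)\to1/2$ for every $\beta\in(0,1/2)$ and every fixed $T\ge\frac\pi2\max\{1/\epsilon,(L+2)/\eta\}$.
\end{corollary}

This does not contradict the theorems of \cite{saberi}, which assume exact marginals, exactly Gaussian domains, or translations. It shows that smooth maps, expanding classes and accurate linear classifiers in every domain are together insufficient for a polynomial-sample guarantee over all horizons.

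\section{Theoretical Guarantees below a Quarter Turn}\label{sec:below}

Before a quarter turn, no segment has become perpendicular to its original direction, so $F_T$ is $m$-monotone for some $m>0$. For Theorem \ref{thm:main}(i), it is enough to threshold the first coordinate at its sample median. Part (ii) needs more. The Bayes boundary is the image of a hyperplane under an unknown nonlinear map, and the target marginal is unknown as well. The following theorem supplies one list of candidate scores that serves all these maps at once.

\begin{theorem}[A Short List of Approximate Inverses]\label{thm:list}
Let $m,\delta\in(0,1]$ and $\Lambda,B>0$. Let $\mathcal{V}$ be the set of maps $V:\R^d\to\R^d$ such that $\Lip V\le\Lambda$, $\|V\|_2\le B$, and $\id+V$ is $m$-monotone. There is $C=C(m,\delta,\Lambda,B)$ such that for every $d\ge2$ there is a set $\mathcal{U}$ of $(1/m)$-Lipschitz functions $\R^d\to\R$ with $\log|\mathcal{U}|\le d^C$ and
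\[
\min_{u\in\mathcal{U}}\ \gamma\big\{z:|u(z+V(z))-z_1|>\delta\big\}\le\delta\qquad\text{for every }V\in\mathcal{V}.
\]
\end{theorem}

The difficulty is that a vector field $V\in\mathcal{V}$, unlike a scalar Lipschitz function, need not be close to any polynomial of low degree. Its high-frequency part can have norm of order one. We prove that moving a point by this part barely changes the value of any low-degree polynomial. It is therefore enough to invert a smoothed version of $\id+V$, and monotonicity is the property that keeps the smoothed map invertible.

Algorithm \ref{alg} selects from the list without labels. It looks for a score whose law on the target resembles that of $Z_1$. Such a score has little mass near zero, and by isoperimetry its zero set must then separate the classes.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{KwParam}{Params}
\SetKwInOut{KwInput}{Input}
\caption{Adaptation below a Quarter Turn}\label{alg}
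\KwParam{$L$ and the list $\mathcal{U}$ of Theorem \ref{thm:list}}
\KwInput{$n$ unlabeled points from $P_T$, split into two halves}
$\widehat u\longleftarrow$ the $u\in\mathcal{U}$ whose empirical law on the first half is closest to the law of $Z_1$ in Kolmogorov distance\;
$h\longleftarrow\sign\widehat u$\;
\lIf{the sample covariance of $h(X)$ and $\langle X,e_1\rangle$ on the second half is negative}{$h\longleftarrow-h$}
\KwResult{$h$}
\end{algorithm}

Neither learner uses $P_1,\ldots,P_{T-1}$. Thus, in this model, polynomially many samples from the intermediate domains do not move the threshold.

\section{Invisible Rotations beyond a Quarter Turn}\label{sec:above}

Suppose the data lived in $\R^d\times\R$ with the last coordinate hidden and initially zero. Identify the plane of $e_1$ and the hidden axis with $\mathbb{C}$, and multiply it by $M\in\mathbb{C}$. The learner would see $(\re M)Z_1$ in the first coordinate, and its law does not reveal the sign of $\re M$. The next theorem says that smooth maps of $\R^d$ itself can imitate this.

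\begin{theorem}[Invisible Rotation]\label{thm:rotation}
Let $\eta\ge(L+2)\epsilon$ and $\beta\in(0,1/2)$. Fix complex numbers $1=M_0,M_1,\ldots,M_T$ with
\[
|M_t|\le1,\qquad\re M_t\ne0,\qquad|M_t-M_{t-1}|<\epsilon|M_{t-1}|,\qquad\re M_T<0 .
\]
For every learner with $n\le\exp(d^\beta)$ samples per domain, there are two $(\epsilon,\eta)$-smooth drifts with the following properties as $d\to\infty$, uniformly over learners.
\begin{enumerate}
\item[(a)] For every $t$, the coordinate $\langle X_t,e_1\rangle$ equals $(\re M_t)Z_1+o_{\Pp}(1)$ under the first drift and $|\re M_t|\,Z_1+o_{\Pp}(1)$ under the second.
\item[(b)] The learner's expected target errors under the two drifts add up to at least $1-o(1)$.
\end{enumerate}
\end{theorem}

For instance, if $T>\pi/\epsilon$ is odd, one may take $M_t=e^{\ii\pi t/T}$. One drift then exchanges the two classes along $e_1$, and the other brings them back.

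The role of the hidden coordinate is played by a function $w$ which, on typical points, is close to zero and has a gradient of length close to one that varies slowly. Locally, $w$ is as good as a linear coordinate. Its gradient depends on a key that looks freshly random at every sample point. We move points along this gradient by small rotations in about $d/3$ coordinate planes. With a fresh key, these rotations preserve the Gaussian law \emph{exactly}. Exactness matters here, since a leak of size $d^{-100}$ per point could be detected with polynomially many samples.

\section{Conclusions}\label{sec:conclusions}

Under smooth drift of a high-dimensional Gaussian mixture, polynomially many unlabeled samples carry the labels through a quarter turn and no further. Exact marginals can carry them well beyond. Population guarantees for manifold-constrained adaptation can therefore fail completely at polynomial sample sizes, even when only two candidate classifiers remain.

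Our results are statistical and asymptotic in $d$. The exponent $C$ in Theorem \ref{thm:main}(ii) is very large, and Algorithm \ref{alg} is not computationally efficient. We have not treated the boundary case $\vartheta=\pi/2$, and we do not claim that the dependence on $\kappa$ or the range $\beta<1/2$ is optimal. Our hard drifts are not built from gradient maps, and it would be interesting to know whether the threshold persists when every step is an optimal transport map.

\appendix

\section{Proofs of the Theorems and the Corollary}\label{app:theorems}

Lemmas are stated where they are needed and proved in Appendix \ref{app:lemmas}. Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$. Let $\OU_s=\sum_ke^{-sk}\Pi_k$ be the Ornstein--Uhlenbeck semigroup, so that $\OU_sV(z)=\E\,V(e^{-s}z+\sqrt{1-e^{-2s}}\,G)$ with $G\sim\gamma$. We use the following standard facts \cite{bgl}.
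\begin{enumerate}
\item[(G1)] \emph{Isoperimetry.} If $S:\R^d\to\R$ is $\Lambda$-Lipschitz and $\Pp(S(G)\le a)=\Q(r)$, then $\Pp(S(G)\le a+h)\ge\Q(r-h/\Lambda)$ for $h\ge0$. Moreover $\Var S(G)\le\Lambda^2$, and $\|S-\E S\|_6\le C\Lambda$ with $C$ absolute.
\item[(G2)] $\|\nabla U\|_2^2=\sum_kk\|\Pi_kU\|_2^2$. Consequently $\|U-\OU_sU\|_2\le\sqrt s\,\|\nabla U\|_2$, and $\|\nabla^jp\|_2\le k^{j/2}\|p\|_2$ for polynomials $p$ of degree at most $k$.
\item[(G3)] \emph{Hypercontractivity.} For such $p$ and $r\ge2$, $\|p\|_r\le(r-1)^{k/2}\|p\|_2$.
\end{enumerate}
Facts (G2) and (G3) extend to tensor-valued functions with the same constants, by summing over entries and by Minkowski's inequality respectively.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $K=(1+\epsilon)^T$ and $m=(1-\epsilon)^T\cos\vartheta$, so that $\kappa=m/K$. For $z\ne z'$, the differences $D_t=F_t(z)-F_t(z')$ satisfy $|D_t-D_{t-1}|\le\epsilon|D_{t-1}|$. Hence $|D_t|/|D_{t-1}|\in[1-\epsilon,1+\epsilon]$, and the angle between $D_t$ and $D_{t-1}$ is at most $\arcsin\epsilon$. Angles obey the triangle inequality. So $F_T$ is $K$-Lipschitz, and it is $m$-monotone when $\vartheta<\pi/2$. In that case $S=\langle F_T,e_1\rangle$ is strictly increasing in $z_1$, takes all real values, and satisfies
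\begin{equation}\label{eq:shift}
2mL\le S(z+Le_1)-S(z-Le_1)\le2KL .
\end{equation}

\paragraph{Part (i).}
The functions $H_\pm(a)=\Pp(S(Z)\le a\mid y=\pm1)$ are continuous with values in $(0,1)$. Let $H=(H_++H_-)/2$ and choose $a^*$ with $H(a^*)=1/2$. Write $H_+(a^*)=\Q(r)$, so that $H_-(a^*)=\Q(-r)$. By (G1) and \eqref{eq:shift},
\[
\Q(r-2\kappa L)\le H_+(a^*+2mL)\le H_-(a^*)=\Q(-r),
\]
and therefore $r\ge\kappa L$. The rule $\sign(x_1-a)$ has target error
\[
\tfrac12\big(H_+(a)+1-H_-(a)\big)\le\Q(r)+|H(a)-\tfrac12| .
\]
Take for $a$ the $\lceil n/2\rceil$-th smallest first coordinate in the target sample. Then $H(a)$ is a uniform order statistic, with variance at most $1/(4(n+2))$ and mean within $1/(2(n+1))$ of $1/2$. This gives $\E|H(a)-1/2|\le1/(2\sqrt n)$.

\paragraph{Part (ii).}
We need the following lemma.

\begin{lemma}\label{lem:valley}
Let $0<\kappa\le1$ and $L^2\ge2\log(1/\kappa)$. For every $\delta>0$ there is $\delta'=\delta'(\delta,L,\kappa)>0$ with the following property. If $S'$ is $(1/\kappa)$-Lipschitz and $S'(Z)$ is within Kolmogorov distance $\delta'$ of $Z_1$, then one of $\pm\sign S'(Z)$ differs from $y$ with probability at most $\mathcal{E}_L(\kappa)+\delta$.
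\end{lemma}

The map $V=F_T-\id$ is $\Lambda$-Lipschitz with $\Lambda=K+1$, and $\E|V(Z)|\le T\eta$. Since $Z=G+yLe_1$, we have $\|V\|_1\le T\eta+\Lambda L$. Applying (G1) to $|V|$ gives $\|V\|_2\le B:=T\eta+\Lambda(L+1)$. Let $\mathcal{U}$ be the list of Theorem \ref{thm:list} with accuracy $\delta_0$.

The density of $Z$ with respect to $\gamma$ is $e^{-L^2/2}\cosh(Lz_1)$, whose $L^2(\gamma)$ norm is at most $e^{L^2/2}$. So some $u\in\mathcal{U}$ satisfies $\Pp(|u(X_T)-Z_1|>\delta_0)\le e^{L^2/2}\sqrt{\delta_0}$. The density of $Z_1$ is at most one, so $u(X_T)$ is within Kolmogorov distance $\delta_0+e^{L^2/2}\sqrt{\delta_0}$ of $Z_1$. Choose $\delta_0$ to make this at most $\delta'/3$.

An empirical distribution function of $n'$ points deviates from the true one by more than $t$ in uniform norm with probability at most $2e^{-2n't^2}$ \cite{massart}. Hence, for $n\ge d^C$ and with probability at least $1-\delta$, all the empirical laws in Algorithm \ref{alg} are within $\delta'/3$ of the true ones. On this event $\widehat u(X_T)$ is within $\delta'$ of $Z_1$. Since $\widehat u\circ F_T$ is $(1/\kappa)$-Lipschitz, Lemma \ref{lem:valley} gives $h^*\in\{\pm\sign\widehat u\}$ with target error $e^*\le\mathcal{E}_L(\kappa)+\delta$.

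It remains to check the sign. Let $Y=\langle X_T,e_1\rangle$. By \eqref{eq:shift} and (G1), $\Cov(y,Y)\ge mL$ and $\Var Y\le K^2(1+L^2)\le2K^2L^2$. As $\E(h^*(X_T)-y)^2=4e^*$, the Cauchy--Schwarz inequality yields
\[
\Cov(h^*(X_T),Y)\ge KL\big(\kappa-\sqrt{8e^*}\big).
\]
The assumption on $L$ gives $\mathcal{E}_L(\kappa)\le\frac12e^{-3/2}\kappa^2<\kappa^2/8$. For small $\delta$ the covariance is therefore at least a positive constant independent of $d$. The sample covariance on the second half is unbiased and has variance $O(K^2L^2/n)$. After increasing $C$, it has the right sign with probability at least $1-\delta$. The expected error is at most $\mathcal{E}_L(\kappa)+3\delta$, and we rename $\delta$.

\paragraph{Part (iii).}
Choose $\alpha<\arcsin\epsilon$ with $T\alpha>\pi/2$ and $\alpha/\pi$ irrational. Let $t_0\le T$ be the first integer with $t_0\alpha>\pi/2$, and note that $t_0\alpha<\pi$. Put $M_t=(e^{\ii\alpha}\cos\alpha)^{\min(t,t_0)}$. Since $|e^{\ii\alpha}\cos\alpha-1|=\sin\alpha<\epsilon$, Theorem \ref{thm:rotation} applies. Its part (b) gives risk at least $1/2-o(1)$, and its part (a) gives the statement about $\pm\sign x_1$. Random guessing has risk $1/2$.
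\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
The learner picks any $(\epsilon,\eta)$-smooth drift $g_1,\ldots,g_T$ with the observed marginals. With $G_t=g_t\circ\cdots\circ g_1$ and $u_t=\langle G_t^{-1},e_1\rangle$, it outputs $\sign u_T$.

The function $u_t\circ F_t$ is $(1/\kappa_\infty)$-Lipschitz, and $S_t=u_t(X_t)$ has exactly the law of $Z_1$. Let $\bar e=\mathcal{E}_L(\kappa_\infty)\le\Q(1)<1/6$. By Lemma \ref{lem:valley}, the error of $\sign S_t$ is either at most $\bar e$ or at least $1-\bar e$. At $t=0$ it is at most $\bar e$.

Suppose the error switches sides between times $t-1$ and $t$. Then $S_{t-1}$ and $S_t$ have different signs with probability at least $2/3$, and on that event $|S_t-S_{t-1}|=|S_t|+|S_{t-1}|$. Since $\Pp(|Z_1|\ge L)\ge1/2$, we get $\E|S_t-S_{t-1}|\ge2\cdot L/6$. On the other hand, $S_t=u_{t-1}(g_t^{-1}(X_t))$ and $X_t$ has the law of $G_t(Z)$, so
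\[
\E|S_t-S_{t-1}|\le\frac{\E|g_t^{-1}(X_t)-X_t|+\E|X_t-X_{t-1}|}{(1-\epsilon)^T}\le\frac{2\eta}{(1-\epsilon)^T}<\frac L3 .
\]
This is a contradiction, so the error at time $T$ is at most $\bar e$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:never}]
For $\epsilon=0$, use Theorem \ref{thm:main}(i) with $\kappa=1$. Otherwise let $\epsilon'=\min\{\epsilon,\eta/(L+2)\}$. Then $\mathcal{F}_{\epsilon'}\subseteq\mathcal{F}_\epsilon$ and $T\arcsin\epsilon'>T\epsilon'\ge\pi/2$, so Theorem \ref{thm:main}(iii) applies with $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Put $\delta_1=m\delta^2/12$ and $R=B/\delta_1$. No constant below depends on $d$. The main step is the following lemma.

\begin{lemma}\label{lem:invisible}
Let $V\in\mathcal{V}$, $s>0$ and $W=V-\OU_sV$. Let $p:\R^d\to\R^d$ be a polynomial of degree at most $k$ with $\|p\|_2\le B$. Then
\[
\int_{\{|W|\le R\}}\big|p(z+W(z))-p(z)\big|\,d\gamma(z)\le C_k\,s^{1/4},
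\]
where $C_k$ depends only on $k,B,\Lambda,R$.
\end{lemma}

\paragraph{Approximation on balls.}
For continuous $U$, define $\|U\|_*=\big\|\sup_{|h|\le R}|U(\cdot+h)|\big\|_2$, which is at least $\|U\|_2$. For a polynomial $p$ of degree at most $k$, Taylor's formula and (G2) give
\begin{equation}\label{eq:star}
\|p\|_*\le\sum_j\frac{R^j}{j!}\|\nabla^jp\|_2\le e^{R\sqrt k}\|p\|_2 .
\end{equation}
For $s>0$ the Hermite series of $\OU_sV$ converges at every point, because $V\mapsto\OU_sV(z)$ is continuous on $L^2(\gamma)$. Hence, for all $V\in\mathcal{V}$,
\begin{equation}\label{eq:tail}
\|\OU_sV-\Pi_{\le k}\OU_sV\|_*\le B\sum_{l>k}e^{R\sqrt l-sl}.
\end{equation}

\paragraph{Scales.}
Let $s_0=1$. Given $s_i$, choose $k_i$ so that the right side of \eqref{eq:tail} is at most $\delta_1$ for $(s,k)=(s_i,k_i)$. Then choose $s_{i+1}\in(0,s_i)$ with $C_{k_i}s_{i+1}^{1/4}\le\delta_1$ and $\Lambda\sqrt{s_{i+1}}\le\delta_1$. For each degree $l$, the numbers $e^{-s_{i+1}l}-e^{-s_il}$ are nonnegative and sum over $i$ to at most one. So $\sum_i\|\OU_{s_{i+1}}V-\OU_{s_i}V\|_2^2\le B^2$. Every $V\in\mathcal{V}$ therefore has an index $i<J:=\lceil B^2/\delta_1^2\rceil$ with
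\begin{equation}\label{eq:scale}
\|\OU_{s_{i+1}}V-\OU_{s_i}V\|_2\le\delta_1 .
\end{equation}

\paragraph{The list.}
For $i<J$, let $\mathcal{V}_i\subseteq\mathcal{V}$ be a maximal set of maps $V'$ whose polynomials $\Pi_{\le k_i}\OU_{s_i}V'$ are pairwise more than $\delta_1e^{-R\sqrt{k_i}}$ apart in $L^2(\gamma)$. These polynomials lie in a ball of radius $B$ in a space of dimension $d\binom{d+k_i}{k_i}$. Comparing volumes gives $\log\sum_{i<J}|\mathcal{V}_i|\le d^C$.

For $V'\in\mathcal{V}_i$, let $\Psi=\id+\OU_{s_i}V'$. We have $\langle V'(z)-V'(z'),z-z'\rangle\ge-(1-m)|z-z'|^2$. By the integral formula for $\OU_s$, the map $\OU_{s_i}V'$ satisfies the same inequality with $(1-m)e^{-s_i}$ in place of $1-m$. Thus $\Psi$ is Lipschitz and $m$-monotone. It is onto, since $z\mapsto z-t(\Psi(z)-x)$ is a contraction for small $t>0$, and its inverse is $(1/m)$-Lipschitz. Let $\mathcal{U}$ consist of the functions $u=\langle\Psi^{-1},e_1\rangle$ for all $i<J$ and $V'\in\mathcal{V}_i$.

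\paragraph{Accuracy.}
Fix $V\in\mathcal{V}$ and take $i$ as in \eqref{eq:scale}. Put $p=\Pi_{\le k_i}\OU_{s_i}V$ and $W=V-\OU_{s_{i+1}}V$. By maximality, \eqref{eq:star} and \eqref{eq:tail}, some $V'\in\mathcal{V}_i$ satisfies $\|\OU_{s_i}V'-p\|_*\le2\delta_1$. For the corresponding $\Psi$, and with $W=W(z)$,
\begin{align*}
\Psi(z+W)-(z+V(z))={}&\big[\OU_{s_i}V'-p\big](z+W)+\big[p(z+W)-p(z)\big]\\
&+\big[p-\OU_{s_i}V\big](z)+\big[\OU_{s_i}V-\OU_{s_{i+1}}V\big](z).
\end{align*}
Integrated over $\{|W|\le R\}$, the norms of the four terms are at most $2\delta_1,\delta_1,\delta_1,\delta_1$. The last three bounds come from Lemma \ref{lem:invisible}, \eqref{eq:tail} and \eqref{eq:scale}. Now $u(\Psi(z+W))=z_1+W_1$. Applying (G2) to the first coordinate of $V$ gives $\|W_1\|_2\le\Lambda\sqrt{s_{i+1}}\le\delta_1$. Since $u$ is $(1/m)$-Lipschitz,
\[
\int_{\{|W|\le R\}}|u(z+V(z))-z_1|\,d\gamma\le6\delta_1/m=\delta^2/2 .
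\]
Finally $\|W\|_2\le B$, so $\gamma\{|W|>R\}\le\delta_1^2\le\delta/2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rotation}]
Fix $b\in(\beta/2,1/4)$, and for large $d$ put
\[
R=d^b,\qquad\ell=d^b\log d,\qquad k=\lceil d^{1/4}\rceil,\qquad q=\lfloor(d-1)/3\rfloor,\qquad d'=d-1-2q .
\]
Note that $\ell=o(k)$ and $d^\beta=o(R^2)$. Write points as $z=(z_1,\zeta,\xi)\in\R\times\mathbb{C}^q\times\R^{d'}$, with $\zeta_j=r_je^{\ii\theta_j}$. Let $g$ be standard Gaussian in $\R^2=\mathbb{C}$, and let $\rho$ be the law of $g/\sqrt{1+|g|^2}$. This law is rotation invariant. A \emph{key} is a smooth map $a:\R^{d'}\to\mathbb{C}^q$ with $|a_j|\le1$ for all $j$.

\begin{lemma}\label{lem:key}
There is a random key such that $a(\xi)\sim\rho^{\otimes q}$ for every $\xi$, $\Lip a\le\ell$ with probability $1-o(1)$, and the following holds. If $\xi^1,\ldots,\xi^N$ are independent standard Gaussian vectors, independent of $a$, then replacing $a(\xi^1),\ldots,a(\xi^N)$ by fresh independent draws from $\rho^{\otimes q}$ changes the law of $(\xi^i,a(\xi^i))_{i\le N}$ by at most $2\sqrt q\,Ne^{-R^2/8}$ in total variation.
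\end{lemma}

\paragraph{The maps.}
Fix a smooth real function $\chi$ supported in $[1,2]$, scaled so that $\E\chi(|g|)^2\cdot\int|a|^2d\rho=2$. Given a key, define
\[
A_j=a_j(\xi)e^{\ii k\theta_j},\qquad v_j=\frac{\chi(r_j)\re A_j}{\sqrt q},\qquad w=\frac{1}{k\sqrt q}\sum_{j=1}^qr_j\chi(r_j)\im A_j,
\]
and the vector field $\nu=\big(0,(\ii e^{\ii\theta_j}v_j)_j,0\big)$, which is the angular part of $\nabla w$. For $M=c+\ii s$, let
\begin{equation}\label{eq:HM}
H_M(z)=\Big(cz_1-sw,\ \big(\zeta_je^{\ii\tau v_j/r_j}\big)_{j\le q},\ \xi\Big),\qquad\tau=sz_1+(c-1)w .
\end{equation}
These maps are smooth because $\chi$ vanishes near $0$, and $H_1=\id$. A chord is no longer than its arc, and $(cz_1-sw)+\ii(\tau+w)=M(z_1+\ii w)$. Therefore
\begin{equation}\label{eq:move}
|H_{M'}(z)-H_M(z)|\le\max(1,|\nu|)\,|M'-M|\,\sqrt{z_1^2+w^2}.
\end{equation}

Define the set of typical points
\[
\Omega_a=\big\{z:\ |z_1|\le R,\ \ |w|\le1,\ \ \big||\nu|^2-1\big|\le d^{-1/4}\big\}.
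\]
When both $Z$ and the key are random, $k\sqrt q\,w$ and $q(|\nu|^2-1)$ are sums of $q$ independent, bounded, centered variables. By Hoeffding's inequality, the last two conditions fail with probability $e^{-\Omega(\sqrt d)}$. Hence $\E_a\Pp(Z\notin\Omega_a)\le e^{-R^2/3}$ for large $d$. Call a key \emph{good} if $\Lip a\le\ell$ and $\Pp(Z\notin\Omega_a)\le e^{-R^2/4}$. The random key is good with probability $1-o(1)$.

\begin{lemma}\label{lem:step}
Fix $M,M'$ with $0<|M|,|M'|\le1$ and $|M'-M|<\epsilon|M|$. For all large $d$ and every good key, there is $f\in\mathcal{F}_\epsilon$ with $f\circ H_M=H_{M'}$ on $\Omega_a$ and $|f-\id|\le2R$ everywhere.
\end{lemma}

\begin{lemma}\label{lem:pad}
Suppose that in \eqref{eq:HM} the vector $a(\xi)$ is replaced by a draw from $\rho^{\otimes q}$ independent of $(Z,y)$. Then $(H_{c+\ii s}(Z),y)$ and $(H_{-c+\ii s}(Z),-y)$ have the same law.
\end{lemma}

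\paragraph{The two drifts.}
Let $\widetilde M_t=|\re M_t|+\ii\im M_t$. This folding preserves moduli and does not increase distances, so $|\widetilde M_t-\widetilde M_{t-1}|<\epsilon|\widetilde M_{t-1}|$. For a good key, Lemma \ref{lem:step} gives two sequences in $\mathcal{F}_\epsilon$ whose compositions agree on $\Omega_a$ with $H_{M_t}$ and $H_{\widetilde M_t}$, respectively. By \eqref{eq:move}, both satisfy
\[
\E|X_t-X_{t-1}|\le(1+o(1))\,\epsilon\sqrt{L^2+2}+2Re^{-R^2/4}\le\eta
\]
for large $d$. So both are $(\epsilon,\eta)$-smooth drifts. For every fixed key, the angles $\theta_j$ are independent and uniform given $(r,\xi)$, so $\E w^2=O(k^{-2})$. This proves (a).

\paragraph{Indistinguishability.}
Let $N=nT+1$ count the samples and one test point from the target. Generate these points from independent copies of $(Z,y)$, using the maps $H_{M_t}$ in one experiment and $H_{\widetilde M_t}$ in the other. Let $\mathrm{err}(a)$ and $\widetilde{\mathrm{err}}(a)$ be the probabilities that the learner misclassifies the test point.

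Suppose first that every point uses a fresh draw in place of $a(\xi)$. By Lemma \ref{lem:pad}, and since $\re M_T<0$, the two experiments then have the same law except that the test label is negated. The two error probabilities add up to one. For the actual key, Lemma \ref{lem:key} gives
\[
\E_a\big[\mathrm{err}(a)+\widetilde{\mathrm{err}}(a)\big]\ge1-4\sqrt q\,Ne^{-R^2/8}=1-o(1).
\]
Hence some good key has $\mathrm{err}(a)+\widetilde{\mathrm{err}}(a)\ge1-o(1)$. For that key, all $N$ copies of $Z$ lie in $\Omega_a$ with probability at least $1-Ne^{-R^2/4}=1-o(1)$. On this event the two drifts produce the same points as the two experiments. This proves (b).
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:valley}]
Let $I=\varphi\circ\Q^{-1}$, with $I(0)=I(1)=0$. This function is continuous, symmetric about $1/2$, and strictly increasing on $[0,1/2]$. Also $I(\mathcal{E}_L(\kappa))=\varphi(L)/\kappa$. Put $a_\pm=\Pp(S'(Z)\le0\mid y=\pm1)$, so that $|a_++a_--1|\le2\delta'$. By (G1) and $|\varphi'|\le1$,
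\[
\Pp(0<S'(Z)\le h\mid y=\pm1)\ge\kappa h\,I(a_\pm)-h^2/2 .
\]
The density of $Z_1$ at zero is $\varphi(L)$, so $\Pp(0<S'(Z)\le h)\le h\varphi(L)+h^2/2+2\delta'$. Taking $h=\sqrt{\delta'}$ gives
\[
\tfrac12\big(I(a_+)+I(a_-)\big)\le\big(\varphi(L)+3\sqrt{\delta'}\big)/\kappa .
\]
As $\delta'\to0$, symmetry and uniform continuity give $I(a_-)=I(a_+)+o(1)$. Hence $\min(a_+,1-a_+)\le\mathcal{E}_L(\kappa)+o(1)$, uniformly in $d$ and $S'$. The error of $\sign S'(Z)$ is $(a_++1-a_-)/2$, which is within $\delta'$ of $a_+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:invisible}]
Fix $1\le j\le k$. Regard the tensor $\nabla^jp(z)$ as a matrix $A(z)$ whose $d$ columns are indexed by one of the differentiation variables. Then $|\nabla^jp(z)[W,\ldots,W]|\le|W|^{j-1}|AW|$. By Taylor's formula, it suffices to prove $\|AW\|_2^2\le C\sqrt s$.

Consider the vector field $U=A^\top AW$. Since $\|\nabla W\|_{\mathrm{op}}\le2\Lambda$, we have almost everywhere
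\[
|\nabla U|\le2|A|\,|\nabla A|\,|W|+2\Lambda|A|^2 .
\]
Only the operator norm of $\nabla W$ enters here, so no factor of $d$ appears. By (G2) and (G3), $\|A\|_6$ and $\|\nabla A\|_6$ are bounded in terms of $k$ and $B$. By (G1) applied to $|V|$, the norm $\|W\|_6\le2\|V\|_6$ is bounded in terms of $B$ and $\Lambda$. H\"older's inequality gives $\|\nabla U\|_2\le C$. Since $\OU_s$ is self-adjoint, (G2) yields
\[
\|AW\|_2^2=\int\langle U,V-\OU_sV\rangle\,d\gamma=\int\langle U-\OU_sU,V\rangle\,d\gamma\le\sqrt s\,\|\nabla U\|_2\,B .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\psi(x)=\bigotimes_{j\le d'}(\cos x_j,\sin x_j)\in\R^{2^{d'}}$, a unit vector. Let $\Gamma$ be a $2q\times2^{d'}$ matrix with independent standard Gaussian entries, and let $\omega=R/\sqrt d$. Put $g(\xi)=\Gamma\psi(\omega\xi)\in\mathbb{C}^q$ and $a_j=g_j/\sqrt{1+|g_j|^2}$. Then $a(\xi)\sim\rho^{\otimes q}$ and $\Lip a\le\Lip g$.

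The vectors $\psi$, $\partial_j\psi$ and $\partial_j\partial_l\psi$ ($j<l$) are orthonormal, and $\partial_j^2\psi=-\psi$. So $\nabla\psi(x)$ is an isometry, and $|\nabla^2\psi[h,h']|\le2|h||h'|$. Consider the Gaussian process $\langle u,\Gamma\nabla\psi(x)h\rangle$, indexed by unit vectors $u,h$ and by $x\in[0,2\pi]^{d'}$. It has unit variance, and its increments have standard deviation at most $|u-u'|+|h-h'|+2|x-x'|$. Its covering numbers at scale $t\le2$ are therefore at most $(Cd/t)^{2d}$. By Dudley's inequality \cite[Section 8.1]{vershynin}, its expected supremum is at most a constant times $\int_0^2\sqrt{2d\log(Cd/t)}\,dt=O(\sqrt{d\log d})$. By periodicity, $\E\Lip g=O(R\sqrt{\log d})=o(\ell)$, and Markov's inequality gives the Lipschitz bound.

Given $\xi^1,\ldots,\xi^N$, the $2q$ real coordinates of $g$ at these points form independent $\mathcal{N}(0,\Sigma)$ vectors, with $\Sigma_{ii'}=\prod_j\cos(\omega(\xi^i_j-\xi^{i'}_j))$. If $|\Sigma-I_N|\le1/2$, the Kullback--Leibler divergence of $\mathcal{N}(0,\Sigma)$ from $\mathcal{N}(0,I_N)$ is at most $|\Sigma-I_N|^2/2$. By Pinsker's inequality, the conditional total variation distance to independent draws is at most $2\sqrt q\,|\Sigma-I_N|$. This bound is trivial when $|\Sigma-I_N|>1/2$. Finally, for large $d$,
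\[
\E|\Sigma-I_N|^2\le N^2\Big(\frac{1+e^{-4\omega^2}}{2}\Big)^{d'}\le N^2e^{-d'\omega^2}\le N^2e^{-R^2/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
All estimates are uniform over good keys, and matrices are measured in operator norm. On all of $\R^d$,
\begin{equation}\label{eq:fields}
|\nu|=O(1),\qquad\nabla\nu=O(d^{-1/4}),\qquad|\nabla w-\nu|=O(\ell/k)=o(1).
\end{equation}
Indeed, $\nabla_\zeta\nu$ is block diagonal with $2\times2$ blocks of size $O(k/\sqrt q)$, and $\nabla_\xi\nu$ is a block diagonal matrix of size $O(1/\sqrt q)$ times $\nabla a$. The angular part of $\nabla w$ is $\nu$. Its radial part has $q$ entries of size $O(1/(k\sqrt q))$. Its $\xi$-part is $(\nabla a)^\top$ applied to a vector of norm $O(1/k)$.

Next we differentiate \eqref{eq:HM}. With $\tau$ held fixed, $\zeta_j(e^{\ii\tau v_j/r_j}-1)$ has derivative $O(|\tau|k/\sqrt q)$ in $\zeta_j$ and $O(|\tau|/\sqrt q)$ in $a_j$. These derivatives again form block diagonal matrices. The derivative of the middle block of $H_M$ in $\tau$ is $\nu+O(|\tau|/\sqrt q)$. Also $\nabla\tau=se_1+(c-1)\nabla w$. Together with \eqref{eq:fields}, this gives
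\begin{equation}\label{eq:jac}
\nabla H_M=J_M(\nu)+O\big(\ell/k+|\tau|d^{-1/4}\big),
\end{equation}
where
\[
J_M(\nu)=I_d+(c-1)(e_1e_1^\top+\nu\nu^\top)+s(\nu e_1^\top-e_1\nu^\top).
\]
For a unit vector $\nu\perp e_1$, the matrix $J_M(\nu)$ is multiplication by $M$ on $\mathrm{span}(e_1,\nu)\cong\mathbb{C}$ and the identity on the orthogonal complement.

Let $z\ne z'$ lie in $\Omega_a$. Put $\Delta=z-z'$, $D=H_M(z)-H_M(z')$ and $D'=H_{M'}(z)-H_{M'}(z')$. We claim that for large $d$,
\begin{equation}\label{eq:pair}
D\ne0\qquad\text{and}\qquad|D'-D|\le\epsilon|D| .
\end{equation}
Fix $R'=d^{b'}$ with $b<b'<1/4$. Suppose first that $|\Delta|>R'$. By \eqref{eq:move}, both maps move points of $\Omega_a$ by $O(R)=o(|\Delta|)$. So $D$ and $D'$ both equal $\Delta+o(|\Delta|)$, and \eqref{eq:pair} follows.

Suppose now that $|\Delta|\le R'$. By \eqref{eq:fields}, on the whole segment $[z,z']$ we have $\tau=O(R')$, and $\nu$ stays within $O(R'd^{-1/4})=o(1)$ of the unit vector $\widehat\nu=\nu(z)/|\nu(z)|$. Integrating \eqref{eq:jac} along the segment gives $D=J_M(\widehat\nu)\Delta+o(|\Delta|)$, and likewise for $D'$. Moreover,
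\[
\big|\big(J_{M'}(\widehat\nu)-J_M(\widehat\nu)\big)\Delta\big|\le\frac{|M'-M|}{|M|}\,|J_M(\widehat\nu)\Delta|,\qquad|J_M(\widehat\nu)\Delta|\ge|M||\Delta| .
\]
Since $|M'-M|/|M|$ is a constant smaller than $\epsilon$, we obtain \eqref{eq:pair}.

By \eqref{eq:pair}, the assignment $H_M(z)\mapsto H_{M'}(z)-H_M(z)$ is a well-defined $\epsilon$-Lipschitz map on $H_M(\Omega_a)$. By \eqref{eq:move}, its norm is at most $2R$. Kirszbraun's theorem \cite{kirszbraun} extends it to an $\epsilon$-Lipschitz map $\R^d\to\R^d$. Compose the extension with the projection onto the ball of radius $2R$, and add the identity to obtain $f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pad}]
Since $\rho$ is rotation invariant, the vector $A=(A_j)_j$ has law $\rho^{\otimes q}$ conditionally on $(Z,y)$. It is therefore independent of $(Z,y)$. It follows that the angles $(\theta_j)_j$ are uniform on the torus and independent of $\Xi=(y,Z_1,r,\xi,A)$. The quantities $w$, $v_j$ and $\tau$ are functions of $\Xi$. So the new angles $(\theta_j+\tau v_j/r_j)_j$ are again uniform and independent of $\Xi$. Consequently $(H_{c+\ii s}(Z),y)$ has the law of
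\[
\big((cZ_1-sw,\ \zeta,\ \xi),\ y\big),
\]
where $(w,\zeta,\xi)$ is independent of $(Z_1,y)$ and does not involve $c$. The claim follows because $(Z_1,y)$ and $(-Z_1,-y)$ have the same law.
\end{proof}

\end{document}
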